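\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\A}{\mathsf{A}}
\newcommand{\tR}{\widetilde{R}}
\newcommand{\dom}{\mathsf{dom}\,}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\Vert #1\Vert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{The Optimal Linear Rate of Affine-Invariant Generalized Frank-Wolfe Methods for Strongly Convex Composite Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
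The generalized Frank-Wolfe method of Zhao and Zhu maintains a primal average and a dual average, and never uses a norm. We ask how fast the duality gap can decrease if the two averages may have arbitrary weights. When at least one of the norms defining the condition number $\kappa$ is Euclidean, we show that the optimal linear rate is exactly $\tanh^4(\vartheta/2)$, where $\vartheta+\sinh\vartheta=\pi\sqrt\kappa$. This rate is $1-(4/\pi+o(1))/\sqrt\kappa$, while the known upper and lower bounds have the constants $1$ and $2$ in place of $4/\pi$. Our lower bound extends to all deterministic black-box methods that are not told the norm. For arbitrary norms we attain the constant $7/\sqrt{48}>1$, so the classical accelerated rate is not optimal there either. Both methods apply to the deterministic version of logistic fictitious play.
\end{abstract}

\section{Introduction}\label{sec:intro}

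Let $\X$ and $\U$ be finite-dimensional real normed spaces, and consider the problem
\begin{equation}
{\min}_{x\in\X}\;\; f(\A x)+h(x). \tag{P}\label{eq:P}
\end{equation}
Here $\A:\X\to\U$ is a nonzero linear operator, $f:\U\to\R$ is convex with an $L$-Lipschitz gradient, and $h:\X\to\R\cup\{+\infty\}$ is proper, closed and $\mu$-strongly convex. Throughout, $\kappa$ is a known upper bound on the condition number $L\nm{\A}^2/\mu$. We measure the accuracy of a pair $(x,y)\in\X\times\U^*$ by the duality gap
\[
\Delta(x,y):=f(\A x)+h(x)+f^*(y)+h^*(-\A^*y).
\]
A generalized Frank-Wolfe (GFW) method accesses \eqref{eq:P} through the primal and dual \emph{responses}
\[
v(y):={\argmin}_{x\in\X}\;\ip{\A^*y}{x}+h(x)\qquad\mbox{and}\qquad g(x):=\nabla f(\A x).
\]
Zhao and Zhu~\cite{ZZ} proposed Algorithm~\ref{alg:ZZ}, in which each side responds to an average of the past responses of the other side.

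\begin{algorithm}[h]
\caption{GFW Method with Dual Averaging~\cite{ZZ}}\label{alg:ZZ}
\begin{algorithmic}
\State {\bf Input}: $x^0\in\dom h$, $y^0\in\dom f^*$ and a step-size $\alpha\in(0,1]$.
\State {\bf At iteration $t\in\{0,1,\ldots\}$}:\quad $x^{t+1}:=(1-\alpha)x^t+\alpha v(y^t)$,\quad $y^{t+1}:=(1-\alpha)y^t+\alpha g(x^t)$.
\end{algorithmic}
\end{algorithm}

This symmetric form suggests a question: \emph{what are the best weights for the two averages, and what linear rate do they give?} To make it precise, we call a method \emph{affine} if it proceeds in rounds as follows. In each round it may evaluate $g$ on the affine hull of $x^0$ and the primal responses from earlier rounds. It may also evaluate $v$ on the affine hull of $y^0$ and the dual responses from earlier rounds. Its output lies in the product of the two final hulls. The weights may be negative and may be chosen by any rule, so extrapolation, line-search and fully corrective steps are all allowed. These operations need no norm and commute with affine changes of coordinates, a property that is central to Frank-Wolfe methods (see e.g.,~\cite{Pena}).

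\subsection{Review of Known Linear Rates}\label{sec:review}

We state all rates per iteration, where an iteration consists of one primal and one dual response.

Zhao and Zhu~\cite{ZZ} proved the rate $1-1/(4\kappa)$ for Algorithm~\ref{alg:ZZ} when $\kappa>1/2$. Burns and Liang~\cite{BL}, who take $\A=I$, obtain $1-1/(1+\kappa)$ for the same method. Affine methods can be accelerated, by ideas that go back to Nesterov~\cite{Nes05} and to the primal-dual view of acceleration of Lan and Zhou~\cite{LZ}. The best rate that we know of for an affine method is
\begin{equation}
\rho_0(\kappa):=1-\frac{2}{1+\sqrt{1+4\kappa}}=1-\frac{1+o(1)}{\sqrt\kappa}. \label{eq:rho0}
\end{equation}
This is the rate of the three-average method in~\cite{BL}, and the same expression appears in the primal-dual method of Chambolle and Pock~\cite{CP}. Chen and Xu~\cite{CX} recently gave an adaptive GFW method with a local accelerated rate.

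In the other direction, one can take Euclidean norms, $\A=I$ and $h=(\mu/2)\nm{\cdot}^2$. The lower bound of Drori and Taylor~\cite[Corollary~3]{DT} then rules out any rate below
\begin{equation}
\big(1-1/\sqrt{1+\kappa}\big)^2=1-\frac{2+o(1)}{\sqrt\kappa}. \label{eq:DT}
\end{equation}
For this $h$, the triple momentum method~\cite{TMM} attains \eqref{eq:DT}. Upadhyaya et al.~\cite{UBDT} extended that method to composite problems by using Euclidean proximal steps, which are not available to an affine method.

\subsection{Main Contributions}

Let $q\in(0,1)$ be the unique solution of
\begin{equation}
\frac{2}{\pi}\Big(\frac{q}{1-q^2}+\artanh q\Big)=\sqrt\kappa,\qquad\mbox{and let}\quad \rho=\rho(\kappa):=q^4. \label{eq:q}
\end{equation}
The substitution $q=\tanh(\vartheta/2)$ gives the formula in the abstract, and
\[
\rho(\kappa)=1-\frac{4}{\pi\sqrt\kappa}+O\Big(\frac{\ln\kappa}{\kappa}\Big)\qquad\mbox{as }\kappa\to\infty.
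\]

Our first contribution is that $\rho(\kappa)$ is the optimal rate of affine methods, for every $\kappa>0$, whenever at least one of the two norms is Euclidean (i.e., comes from an inner product). We give a method with explicit weights whose duality gap after $t$ iterations is at most $10^3\rho^{t-1}\Delta(x^0,y^0)$ (Theorem~\ref{thm:upper}). The method does not need to know the inner product. We also construct an instance on which every affine method with the same number of rounds has a gap of at least $\frac12\rho^{t+1}\Delta(x^0,y^0)$ (Theorem~\ref{thm:lower}). The same rate limits every deterministic black-box method that is not told the norm (Theorem~\ref{thm:blackbox}).

Thus neither \eqref{eq:rho0} nor \eqref{eq:DT} is sharp for affine methods. For example, at $\kappa=100$ they equal $0.905$ and $0.811$, and the optimal rate is $0.864$.

Our second contribution concerns arbitrary norms. We give an affine method with rate $(1+7/\sqrt{48\kappa})^{-1}$ (Theorem~\ref{thm:general}). Its constant exceeds that of \eqref{eq:rho0} by only one percent, but this shows that \eqref{eq:rho0} is not optimal even without a Euclidean structure. We do not determine the optimal constant for arbitrary norms; our results place it in $[7/\sqrt{48},\,4/\pi]$.

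Our upper bounds use Zames-Falb multipliers~\cite{ZF} in the exponentially weighted form of Lessard, Recht and Packard~\cite{LRP}. See Scherer and Ebenbauer~\cite{SE} for the design of algorithms from such multipliers. Our lower bounds follow the chain and resisting-oracle scheme of Nemirovski and Yudin~\cite{NY}, with a non-quadratic chain as in~\cite{DT}. The new ingredients are the weights, the norm on the chain that matches them, and the use of a three-point inequality for general norms.\\

\noindent{\bf Notations.} We write $s:=\sqrt\kappa$, $r:=q^2$ and $\Delta_0:=\Delta(x^0,y^0)$. For integers, $n\equiv N$ means that $n-N$ is even.

\section{Preliminaries}\label{sec:prelim}

The function $f^*$ is $(1/L)$-strongly convex, and conversely this property implies that $\nabla f$ is $L$-Lipschitz (see e.g.,~\cite{KST}). After rescaling the two norms, we may therefore assume that $h$ and $f^*$ are $1$-strongly convex and that $|\ip{y}{\A x}|\le s\nm{x}\nm{y}$.

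To \emph{translate} \eqref{eq:P} to a pair $(\bar x,\bar y)\in\dom h\times\dom f^*$ is to replace $h$ and $f^*$ by
\begin{equation}
h(\bar x+x)-h(\bar x)+\ip{\bar y}{\A x}\qquad\mbox{and}\qquad f^*(\bar y+y)-f^*(\bar y)-\ip{y}{\A\bar x}. \label{eq:translate}
\end{equation}
The new responses are $v(\bar y+y)-\bar x$ and $g(\bar x+x)-\bar y$, and the new gap is $\Delta(\bar x+x,\bar y+y)$. Hence the iterates of an affine method with fixed weights are simply shifted.

We call \eqref{eq:P} \emph{centered} if it has been translated to $(x^*,g(x^*))$, where $x^*$ is its solution. Then $h$ and $f^*$ attain their minimum value $0$ at the origin, and strong convexity gives
\begin{equation}
h(x)\ge\tfrac12\nm{x}^2,\quad f^*(y)\ge\tfrac12\nm{y}^2,\quad h^*(-\A^*y)\ge\tfrac12\nm{v(y)}^2,\quad f(\A x)\ge\tfrac12\nm{g(x)}^2. \label{eq:centered}
\end{equation}

When both norms are Euclidean, let $\Z$ be the orthogonal sum of $\X$ and $\U^*$. We write $\Z_n:=\X$ for even $n$ and $\Z_n:=\U^*$ for odd $n$. For $z=(x,y)$ and $z'=(x',y')$, define
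\[
R(z):=h(x)+f^*(y)\qquad\mbox{and}\qquad \ip{Mz}{z'}:=\ip{y'}{\A x}-\ip{y}{\A x'}.
\]
The operator $M$ is skew-symmetric, maps $\Z_n$ to $\Z_{n+1}$, and has $\nm{M}\le s$. In this notation,
\begin{equation}
\Delta(z)=R(z)+R^*(Mz)\qquad\mbox{and}\qquad \nabla R^*(Mz)=(v(y),g(x)). \label{eq:gapZ}
\end{equation}

The following two sequences give the weights of our method and the norm of our hard instance:
\begin{equation}
c_j:=\frac{4q^j}{\pi s}\Big(\frac1j-\frac{rj}{j^2-4}\Big)\quad(j=1,3,5,\ldots),\qquad \gamma_l:=\frac{4}{\pi(1-4l^2)}\quad(l\in\mathbb Z). \label{eq:coef}
\end{equation}
Note that $\gamma_l<0$ for $l\ne0$.

\begin{lemma}\label{lem:const}
Let $J:=s(1-r)/q$. Then $\sum_j c_j=1-\rho$ and $\sum_{l\ge0}\gamma_lr^l=J$. Moreover, $J\le\gamma_0<3/2$ and $s/q\ge\gamma_0$.
\end{lemma}
\begin{proof}
Let $T:=\artanh q=\sum_{j\text{ odd}}q^j/j$. By partial fractions and \eqref{eq:q},
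\begin{align*}
\sum_jc_j&=\frac{2}{\pi s}\sum_{j\text{ odd}}q^j\Big(\frac2j-\frac{r}{j+2}-\frac{r}{j-2}\Big)=\frac{2}{\pi s}\big((1-r^2)T+q(1+r)\big)=1-\rho,\\
\sum_{l\ge0}\gamma_lr^l&=\frac2\pi\sum_{l\ge0}r^l\Big(\frac1{2l+1}-\frac1{2l-1}\Big)=\frac2\pi\Big(1+\frac{(1-r)T}{q}\Big)=J.
\end{align*}
The signs of the $\gamma_l$ give $J\le\gamma_0$. Both terms in the bracket of \eqref{eq:q} are at least $q$, so $s\ge4q/\pi$.
\end{proof}

\section{Convergence Rate of Algorithm~\ref{alg:opt}}\label{sec:upper}

Our method is shown in Algorithm~\ref{alg:opt}. It keeps the two averages of Algorithm~\ref{alg:ZZ}, with step-size $1-\rho$, so the pairs $(x^t,y^t)$ are feasible. The responses are computed in turn, at two other weighted averages $\hat x^t$ and $\hat y^t$. The method is affine because $\sum_jc_j=1-\rho$, and this identity also reduces each of its sums to a finite one.

\begin{algorithm}[h]
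\caption{GFW Method with Optimal Averaging}\label{alg:opt}
\begin{algorithmic}
\State {\bf Input}: $x^0\in\dom h$, $y^0\in\dom f^*$ and $\kappa$. Let $\rho$ and $\{c_j\}$ be given by \eqref{eq:q} and \eqref{eq:coef}.
\State {\bf Initialize}: $\hat x^0:=x^0$, $\hat y^0:=y^0$, $v^0:=v(y^0)$. By convention, $v^i:=v^0$ and $g^i:=g^0$ for $i<0$.
\State {\bf At iteration $t\in\{0,1,\ldots\}$}:
\State\quad 1. Compute $g^t:=g(\hat x^t)$ and $\hat y^{t+1}:=\rho\hat y^t+\sum_{l\ge0}c_{2l+1}\,g^{t-l}$.
\State\quad 2. Compute $v^{t+1}:=v(\hat y^{t+1})$ and $\hat x^{t+1}:=\rho\hat x^t+\sum_{l\ge0}c_{2l+1}\,v^{t+1-l}$.
\State\quad 3. Update $x^{t+1}:=\rho x^t+(1-\rho)v^{t+1}$ and $y^{t+1}:=\rho y^t+(1-\rho)g^t$.
\end{algorithmic}
\end{algorithm}

The weights are designed to make a certain quadratic form nonnegative. Suppose that both norms are Euclidean. For a bounded sequence $a=(a_n)_{n\le N}$ with $a_n\in\Z_n$, define
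\[
(Ca)_n:=\rho a_{n-2}+\sum_{j\text{ odd}}c_jMa_{n-j}\qquad\mbox{and}\qquad Q_N(a):=\sum_{n\le N}q^{-2n}\ip{a_n}{a_n-(Ca)_n}.
\]

\begin{lemma}\label{lem:pos}
For every such sequence, $Q_N(a)\ge0$.
\end{lemma}
\begin{proof}
The sequence $b_n:=q^{-n}a_n$ is absolutely summable. In the complexification of $\Z$, let $S_0(\varphi)$ and $S_1(\varphi)$ be the sums of $e^{\mathrm in\varphi}b_n$ over even and odd $n\le N$, respectively. Since $M$ is skew-symmetric,
\begin{align*}
\nm{S_0}^2+\nm{S_1}^2&=\sum_n\nm{b_n}^2+2\sum_n\sum_{j=2,4,\ldots}\cos(j\varphi)\ip{b_n}{b_{n-j}},\\
\operatorname{Im}\ip{S_0}{MS_1}&=\sum_n\sum_{j=1,3,\ldots}\sin(j\varphi)\ip{b_n}{Mb_{n-j}}.
\end{align*}
Consider the probability density $w(\varphi):=(1-r\cos2\varphi)/\pi$ on $[0,\pi]$. It satisfies $\int w\cos2\varphi=-r/2$, $\int w\cos j\varphi=0$ for even $j\ge4$, and $\int w\sin j\varphi=sc_j/(2q^j)$ for odd $j$. Therefore
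\begin{equation}
Q_N(a)=\int_0^\pi\Big(\nm{S_0}^2+\nm{S_1}^2-\frac2s\operatorname{Im}\ip{S_0}{MS_1}\Big)w\,d\varphi. \label{eq:fourier}
\end{equation}
As $\nm{M}\le s$, the bracket is at least $(\nm{S_0}-\nm{S_1})^2$.
\end{proof}

\begin{theorem}\label{thm:upper}
If at least one of the norms on $\X$ and $\U$ is Euclidean, then Algorithm~\ref{alg:opt} satisfies
\begin{equation}
\Delta(x^t,y^t)\le10^3\,\rho(\kappa)^{t-1}\,\Delta(x^0,y^0),\qquad\forall\,t\ge1. \label{eq:upper}
\end{equation}
\end{theorem}

\begin{proof}
Assume that \eqref{eq:P} is centered and, until the last step, that both norms are Euclidean. Then $\tR:=R-\frac12\nm{\cdot}^2$ is convex and nonnegative, with $\tR(0)=0$. We merge the primal and dual sequences by setting
\[
p_{2t}:=v^t,\quad p_{2t+1}:=g^t,\qquad u_{2t}:=M\hat y^t,\quad u_{2t+1}:=M\hat x^t,\qquad z_{2t}:=x^t,\quad z_{2t-1}:=y^t.
\]
Then $p_n=\nabla R^*(u_n)$ for $n\ge0$, $p_n=p_{n+2}$ for $n<0$, $u_0=Mz_{-1}$, $u_1=Mz_0$, and
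\begin{equation}
u_n=\rho(u_{n-2}-p_{n-2})+(Cp)_n\quad(n\ge2),\qquad z_n=\rho z_{n-2}+(1-\rho)p_n\quad(n\ge1). \label{eq:rec}
\end{equation}

\emph{Step 1: a nonincreasing energy.} For $n\ge0$, let $V_n:=R^*(u_n)-\frac12\nm{p_n}^2$. Since $u_n-p_n\in\partial\tR(p_n)$,
\[
V_n=\ip{u_n-p_n}{p_n}-\tR(p_n)={\max}_{p}\;\ip{u_n-p_n}{p}-\tR(p)\;\ge\;0.
\]
For $n\ge2$, take $p=p_n$ in the maximum for $V_{n-2}$ and use \eqref{eq:rec} to obtain
\[
V_n-\rho V_{n-2}+(1-\rho)\tR(p_n)\le-\ip{p_n}{p_n-(Cp)_n}.
\]
By convexity, $\tR(z_n)-\rho\tR(z_{n-2})\le(1-\rho)\tR(p_n)$. Let $W_n:=V_n+\tR(z_n)\ge0$. Since $\rho q^{-2n}=q^{-2(n-2)}$, the two inequalities show that
\[
E_N:=q^{-2N}W_N+q^{-2(N-1)}W_{N-1}+Q_N(p)
\]
is nonincreasing in $N\ge1$. Its three terms are nonnegative, by Lemma~\ref{lem:pos}.

To bound $E_1$, we sum two geometric series and use $(q^{-2}-1)s=J/q$:
\[
Q_1(p)=q^{-2}\nm{p_1}^2+\nm{p_0}^2-(q^{-2}-1)\ip{p_1}{Mp_0}\le2q^{-2}\big(\nm{p_0}^2+\nm{p_1}^2\big).
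\]
Next, $V_1\ge0$ gives $\tR(p_1)\le s\nm{z_0}\nm{p_1}$, and $(1-\rho)s=q(1+r)J\le3$. Hence $\tR(z_1)\le\tR(z_{-1})+3\nm{z_0}^2+\nm{p_1}^2$. On the other hand, \eqref{eq:gapZ} gives
\[
\Delta_0=\tR(z_{-1})+\tR(z_0)+V_0+V_1+\tfrac12\big(\nm{z_{-1}}^2+\nm{z_0}^2+\nm{p_0}^2+\nm{p_1}^2\big).
\]
Comparing terms, we obtain
\begin{equation}
E_N\le E_1\le E:=6\Delta_0/q^2,\qquad\forall\,N\ge1. \label{eq:E}
\end{equation}

\emph{Step 2: the size of the responses.} Fix $n\ge2$ and let $b:=(Cp)_n/2$. Lemma~\ref{lem:pos}, applied with $b$ in place of $p_n$, gives $Q_{n-1}(p)\ge q^{-2n}\nm{b}^2$. Consequently,
\[
Q_n(p)=Q_{n-1}(p)+q^{-2n}\big(\nm{p_n-b}^2-\nm{b}^2\big)\ge q^{-2n}\nm{p_n-b}^2.
\]
By \eqref{eq:E} and the triangle inequality, $\nm{p_n}\le2q^n\sqrt E$. This bound also holds for $n\le1$, where $\nm{p_n}^2\le2\Delta_0$. Let $\bar p_n:=(1-\rho)\sum_{l\ge0}\rho^lp_{n-2l}$. Then
\begin{equation}
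\nm{\bar p_n}\le4q^n\sqrt E\qquad\mbox{and}\qquad\nm{z_n}\le4q^n\sqrt E. \label{eq:avg}
\end{equation}
The first bound follows by summing a geometric series. The second follows from \eqref{eq:rec} by induction, because $4r+2(1-r^2)\le4$.

\emph{Step 3: the duality gap.} Let $e_n:=u_n-Mz_{n-1}$ for $n\ge0$ and $e_n:=0$ for $n<0$. Then $e_0=e_1=0$, and for all integers $n$,
\begin{equation}
p_n-(Cp)_n=(p_n-e_n)-\rho(p_{n-2}-e_{n-2})-(1-\rho)Mp_{n-1}. \label{eq:e}
\end{equation}
For $n\ge2$ this follows from \eqref{eq:rec}, and for $n\le1$ from $\sum_jc_j=1-\rho$.

Fix $N\ge1$ and $\xi\in\Z_N$. Let $a_n:=\xi$ for $n\equiv N$ and $a_n:=0$ otherwise. Then $a_n-(Ca)_n$ equals $(1-\rho)\xi$ for $n\equiv N$ and $-(1-\rho)M\xi$ otherwise. Expanding $Q_N$ and telescoping \eqref{eq:e}, we obtain
\[
0\le Q_N(p+a)=Q_N(p)+q^{-2N}\big(\ip{\xi}{d}+\nm{\xi}^2\big),\qquad d:=p_N-e_N+\bar p_N-(1-r)M\bar p_{N-1}.
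\]
The choice $\xi=-d/2$ gives $\nm{d}\le2q^N\sqrt E$. Since $(1-r)s=Jq\le3q/2$, it follows from \eqref{eq:avg} that $\nm{p_N-e_N}\le12q^N\sqrt E$. As $\nabla R^*$ is $1$-Lipschitz,
\[
R^*(Mz_{N-1})=R^*(u_N-e_N)\le V_N+\tfrac12\nm{p_N-e_N}^2\le V_N+72q^{2N}E.
\]
By \eqref{eq:E}, $\tR(z_n)+V_{n+1}\le q^{2n}E$ for $n\ge0$. Together with \eqref{eq:avg}, this gives $R(z_n)+R^*(Mz_n)\le81q^{2n}E$. Adding the cases $n=2t-1$ and $n=2t$, we conclude that $\Delta(x^t,y^t)\le162q^{4t-2}E=972\rho^{t-1}\Delta_0$.

\emph{Step 4: one Euclidean norm suffices.} The iterates do not depend on the norms and are continuous in the input $\kappa$, and $\Delta$ is lower semicontinuous. Hence \eqref{eq:upper} holds as soon as, for every $\varepsilon\in(0,1)$, some pair of Euclidean norms has condition number at most $\kappa/(1-\varepsilon)$. Suppose that $\U$ is Euclidean. Take any Euclidean norm $|\cdot|\le\nm{\cdot}$ on $\X$, and let
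\[
\nm{x}_\varepsilon^2:=(1-\varepsilon)\nm{\A x}^2/\nm{\A}^2+\varepsilon|x|^2\le\nm{x}^2.
\]
In this Euclidean norm, $h$ keeps its modulus of strong convexity and $\A$ has norm at most $\nm{\A}/\sqrt{1-\varepsilon}$. If instead $\X$ is Euclidean, we apply the same construction to $\U^*$, $\A^*$ and $f^*$.
\end{proof}

\begin{remark}
We have $\rho(\kappa)<\rho_0(\kappa)$ for every $\kappa>0$. Indeed, $q_0:=\rho_0^{1/4}$ solves $q_0^2/(1-q_0^4)=\sqrt\kappa$. The left side of \eqref{eq:q} is increasing in $q$, and it exceeds $q^2/(1-q^4)$ because $q/(1+q^2)<2/\pi$.
\end{remark}

\begin{remark}
Algorithm~\ref{alg:opt} stores all past responses, but a bounded memory loses little. Let $\chi(\varphi):=\frac4\pi\sum_{j<m,\;j\text{ odd}}(\frac1j-\frac1m)\sin j\varphi$ for some $m\ge2$. This is a Fej\'er mean of the sign function, so $0\le\chi\le1$ on $[0,\pi]$. Redefine $c_j:=(2q^j/s)\int w\chi\sin j\varphi$, which vanishes for $j>m+1$, and choose $q$ so that $\sum_jc_j=1-q^4$. This condition reads $J=\int2w\chi\sin\varphi\,|1-re^{2\mathrm i\varphi}|^{-2}d\varphi$. The right side lies in $(0,4/\pi]$ and tends to $\frac2\pi(1-\frac1m)$ as $r\to1$. The cross term in \eqref{eq:fourier} gains the factor $\chi$, and the proofs are otherwise unchanged. The resulting rate is $1-(\frac4\pi(1-\frac1m)+o(1))/\sqrt\kappa$.
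\end{remark}

\section{Optimality of Algorithm~\ref{alg:opt}}\label{sec:lower}

\subsection{A Hard Instance}\label{sec:instance}

Fix an even integer $K\ge2$. Let $\Z$ be the space of real sequences $z=(z_m)_{m\ge0}$ such that $z_{m+2}=rz_m$ for all $m\ge K$, with the convention $z_m:=0$ for $m<0$. This space has dimension $K+2$, with coordinates $z_0,\ldots,z_{K+1}$. Let $\X$ and $\U^*$ consist of the sequences in $\Z$ supported on even and odd indices, respectively. Define
\begin{equation}
\nm{z}^2:=\sum_{m\ge0}\sum_{l\in\mathbb Z}\gamma_lz_mz_{m+2l},\qquad B(z,z'):=s\sum_{m\ge0}(z_{m-1}-z_{m+1})z'_m, \label{eq:forms}
\end{equation}
and define $\A$ by $\ip{y}{\A x}:=B(x,y)$. Since $B$ is skew-symmetric, $\ip{Mz}{z'}=B(z,z')$.

\begin{lemma}\label{lem:norm}
The first formula in \eqref{eq:forms} defines a Euclidean norm in which $\X$ and $\U^*$ are orthogonal, and $\nm{\A}\le s$.
\end{lemma}
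\begin{proof}
Orthogonality is clear. Let $d\nu:=(2/\pi)\sin\varphi\,d\varphi$ on $[0,\pi]$. Then $\int\cos(2l\varphi)\,d\nu=\gamma_l$, while $\int\sin(j\varphi)\,d\nu$ equals $\pm1$ for $j=\pm1$ and $0$ for all other integers $j$. Writing $S_z(\varphi):=\sum_mz_me^{\mathrm im\varphi}$, we obtain for $x\in\X$ and $y\in\U^*$ that
\[
\nm{x}^2=\int|S_x|^2d\nu,\qquad\nm{y}^2=\int|S_y|^2d\nu,\qquad B(x,y)=s\int\operatorname{Im}\big(S_y\overline{S_x}\big)\,d\nu.
\]
Thus the form is positive definite, and $\nm{\A}\le s$ by the Cauchy-Schwarz inequality.
\end{proof}

We take $a:=(q^m)_{m\ge0}$ as the starting pair $(x^0,y^0)$. We let $h$ and $f^*$ be the restrictions to $\X$ and $\U^*$ of
\[
R(z):=\begin{cases}\frac12\nm{z}^2,&\mbox{if }0\le z_m\le q^m\mbox{ for all }m\ge0,\\+\infty,&\mbox{otherwise.}\end{cases}
\]
By Lemma~\ref{lem:norm}, this instance has condition number at most $\kappa$. Its solution is the origin, which is the corner of the box opposite to $a$. Consider the affine subspaces
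\[
\mathcal F_k:=\{z\in\Z:\;z_m=q^m\mbox{ for all }m\ge k\}.
\]
The next lemma will show that each round releases at most one more coordinate from its upper bound.

\begin{lemma}\label{lem:chain}
Let $1\le k\le K$, and let $\ell$ be a linear functional on $\Z$ that depends only on the coordinates $0,\ldots,k-1$. Then the maximizer of $\Phi(p):=B(a,p)+\ell(p)-R(p)$ lies in $\mathcal F_k$, and
\[
\max\Phi\ge\frac{\gamma_0\,r^k}{2(1-r)}.
\]
In addition, $0<\Delta(a)\le\gamma_0/(1-r)$.
\end{lemma}
\begin{proof}
Let $p$ maximize $\Phi$ over $\mathcal F_k$, and let $p'\in\dom R$. The derivative of $\Phi$ at $p$ toward $p'$ is $\sum_mG_m(p'_m-p_m)$, where
\[
G_m:=s(a_{m-1}-a_{m+1})+\ell_m-\sum_{l\in\mathbb Z}\gamma_lp_{m+2l}
\]
and $\ell_m$ denotes the $m$-th coefficient of $\ell$. The terms with $m<k$ are nonpositive by the optimality of $p$. For $m\ge k$ we have $s(a_{m-1}-a_{m+1})=Jq^m$, and Lemma~\ref{lem:const} gives $\sum_{l\ge0}\gamma_lp_{m+2l}=Jq^m$. Hence $G_m=-\sum_{l<0}\gamma_lp_{m+2l}\ge0$, while $p'_m\le p_m$. All terms are therefore nonpositive, and $p$ is the global maximizer.

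Let $b$ be obtained from $a$ by setting the coordinates $0,\ldots,k-1$ to zero. Then $\ell(b)=0$, $B(a,b)=Jr^k/(1-r)$ and $\nm{b}^2=(2J-\gamma_0)r^k/(1-r)$. Thus $\Phi(b)=\gamma_0r^k/(2(1-r))$.

Finally, take $k=1$ and $\ell=0$. At the point $b$ we have $G_0=-sq-(J-\gamma_0)=\gamma_0-s/q\le0$. Hence $b$ is the maximizer, and $R^*(Ma)=\gamma_0r/(2(1-r))$. Also $R(a)=(2J-\gamma_0)/(2(1-r))\le\gamma_0/(2(1-r))$. Adding these proves the last claim.
\end{proof}

\subsection{Lower Bounds}

\begin{theorem}\label{thm:lower}
For every $\kappa>0$ and $k\ge0$, there is an instance of \eqref{eq:P} with Euclidean norms and condition number at most $\kappa$, together with a starting pair, such that the output $(x,y)$ of any affine method after $k$ rounds satisfies
\[
\Delta(x,y)\ge\tfrac12\,\rho(\kappa)^{(k+1)/2}\,\Delta(x^0,y^0)>0.
\]
\end{theorem}
\begin{proof}
We use the instance above with $K\ge k+1$. If $z\in\mathcal F_i$ with $i\le k$, then $\ell:=B(z-a,\cdot)$ depends only on the coordinates $0,\ldots,i$. By Lemma~\ref{lem:chain},
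\[
\nabla R^*(Mz)\in\mathcal F_{i+1}\qquad\mbox{and}\qquad\Delta(z)\ge R^*(Mz)\ge\tfrac12r^{i+1}\Delta(a).
\]
Each $\mathcal F_i$ is the product of an affine subspace of $\X$ and one of $\U^*$, and $\mathcal F_0=\{a\}$. By \eqref{eq:gapZ} and induction, the product of the two hulls after $i$ rounds lies in $\mathcal F_i$. The second inequality with $i=k$ completes the proof.
\end{proof}

Algorithm~\ref{alg:opt} produces $(x^t,y^t)$ in $2t+1$ rounds. Hence Theorems~\ref{thm:upper} and~\ref{thm:lower} match up to the factor $2000/\rho^2$, which is independent of $t$ and bounded over $\kappa\ge1$.

The restriction to affine hulls can be removed, as long as the norm is hidden from the method. The proof of the following theorem is given in Appendix~\ref{app:blackbox}.

\begin{theorem}\label{thm:blackbox}
Let $\kappa>0$, $k\ge0$ and $d\ge2k+7$, and let $\X=\U=\R^d$, $\A=I$ and $x^0=y^0=0$. Consider any deterministic method that makes $k$ queries at arbitrary points, each returning the value and gradient of either $f$ or $h^*$, and then outputs a pair $(x,y)$. There exist $f$, $h$ and a Euclidean norm on $\R^d$, with condition number at most $\kappa$, such that
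\[
0<\Delta(0,0)<+\infty\qquad\mbox{and}\qquad\Delta(x,y)\ge\tfrac12\,\rho(\kappa)^{(k+2)/2}\,\Delta(0,0).
\]
\end{theorem}

\section{Arbitrary Norms and Application to LFP}\label{sec:general}

\subsection{Convergence Rate for Arbitrary Norms}

Lemma~\ref{lem:pos} needs an inner product. For arbitrary norms we use the following inequality instead.

\begin{lemma}\label{lem:three}
Let $\phi$ be $1$-strongly convex in some norm, with minimum value $\phi(x_0)=0$. Then for all $x_1$ and $x_2$,
\[
2\Big(\frac56\phi(x_1)+\frac1{12}\phi(x_2)\Big)\ge\Big\Vert\frac{11x_0-10x_1-x_2}{12}\Big\Vert^2+\frac5{36}\Big\Vert x_1-\frac{x_0+x_2}{2}\Big\Vert^2+\frac1{24}\nm{x_0-x_2}^2.
\]
\end{lemma}
\begin{proof}
Let $x':=\frac12(x_0+x_2)$ and $x'':=\frac56x_1+\frac16x'$. By strong convexity,
\[
\tfrac12\nm{x''-x_0}^2\le\phi(x'')\le\tfrac56\phi(x_1)+\tfrac16\phi(x')-\tfrac5{72}\nm{x_1-x'}^2,\qquad\phi(x')\le\tfrac12\phi(x_2)-\tfrac18\nm{x_0-x_2}^2.
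\]
Combining these inequalities proves the claim.
\end{proof}

Let $(\beta_{-1},\beta_0,\beta_1,\beta_2):=(-10,147,-120,-17)/144$ and $\beta_j:=0$ for all other $j$, so that $\beta_0=49/48$. Define
\[
\theta:=\big(1+7/\sqrt{48\kappa}\big)^{-1},\quad\delta_j:=\beta_j-\beta_{j-1}/\theta,\quad\sigma:=\delta_{-1}+\delta_0,\quad\tau:=\tfrac56(1-\theta)+\tfrac1{12}(1-\theta^2).
\]
These constants satisfy
\begin{equation}
\textstyle\sum_{j=1}^3\theta^j\delta_j=-\beta_0,\qquad\sigma\ge\beta_0,\qquad\tau\le1-\theta,\qquad s(1-\theta)=\theta\sqrt{\beta_0}. \label{eq:theta}
\end{equation}
The first identity and the definitions of $\sigma$ and $\tau$ show that Algorithm~\ref{alg:gen} is affine.

\begin{algorithm}[h]
\caption{GFW Method with Three-Point Averaging}\label{alg:gen}
\begin{algorithmic}
\State {\bf Input}: $x^0\in\dom h$, $y^0\in\dom f^*$ and $\kappa$.
\State {\bf Initialize}: $\hat x^t:=x^0$, $\hat y^t:=y^0$, $v^t:=v(y^0)$ and $g^t:=g(x^0)$ for all $t\le0$.
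\State {\bf At iteration $t\in\{1,2,\ldots\}$}:
\State\quad 1. Compute $\hat y^t:=\frac{12}{11}\big(\frac56\theta\hat y^{t-1}+\frac1{12}\theta^2\hat y^{t-2}-\frac{\tau}{\beta_0}\sum_{j=1}^3\theta^j\delta_jg^{t-j}\big)$ and $v^t:=v(\hat y^t)$.
\State\quad 2. Compute $\hat x^t:=\theta\hat x^{t-1}+\frac{1-\theta}{\sigma}\big(\delta_0v^t+\delta_{-1}v^{t-1}\big)$ and $g^t:=g(\hat x^t)$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:general}
For arbitrary norms on $\X$ and $\U$, Algorithm~\ref{alg:gen} satisfies
\[
\Delta(v^T,g^T)\le\frac{3\sigma\sqrt\kappa\,(1+\kappa)}{1-\theta}\;\theta^T\,\Delta(x^0,y^0),\qquad\forall\,T\ge1.
\]
\end{theorem}
\begin{proof}
Assume that \eqref{eq:P} is centered. Fix $T$, and replace $\hat x^t,\hat y^t,v^t,g^t$ by $0$ for $t>T$. Then $v^t=v(\hat y^t)$ and $g^t=g(\hat x^t)$ for all $t\in\mathbb Z$. The sums over $t\in\mathbb Z$ below converge, because the sequences are constant for $t\le0$. Let $\phi_t(x):=h(x)-h(v^t)+\ip{\hat y^t}{\A(x-v^t)}$ and $\xi_t:=\sum_j\beta_jv^{t+j}$, and define
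\begin{align*}
H&:=\textstyle\sum_t\theta^{-t}\big(\frac56\phi_t(v^{t+1})+\frac1{12}\phi_t(v^{t+2})\big),\\
F&:=\textstyle\sum_t\theta^{-t}\big(f^*(g^{t+1})-f^*(g^t)-\ip{g^{t+1}-g^t}{\A\hat x^t}\big),\\
S&:=\textstyle\sum_t\theta^{-t}\ip{g^t-g^{t-1}}{\A\xi_t}.
\end{align*}

We first bound $S$. The coefficients $\beta_j$ were chosen so that
\[
\xi_t=\frac{11}{12}\cdot\frac{11v^t-10v^{t+1}-v^{t+2}}{12}+\frac5{36}\Big(v^t-\frac{v^{t-1}+v^{t+1}}2\Big)+\frac1{24}\big(v^t-v^{t+2}\big).
\]
Since $(\frac{11}{12})^2+\frac5{36}+\frac1{24}=\beta_0$, the triangle and Cauchy-Schwarz inequalities give
\[
\frac{\nm{\xi_t}^2}{\beta_0}\le\Big\Vert\frac{11v^t-10v^{t+1}-v^{t+2}}{12}\Big\Vert^2+\frac5{36}\Big\Vert v^t-\frac{v^{t-1}+v^{t+1}}2\Big\Vert^2+\frac1{24}\nm{v^t-v^{t+2}}^2.
\]
The outer terms appear in Lemma~\ref{lem:three} for $\phi_t$, and the middle term appears in it for $\phi_{t-1}$. Hence $\sum_t\theta^{-t}\nm{\xi_t}^2\le2\beta_0H/\theta$. The strong convexity of $f^*$ gives $\sum_t\theta^{-t}\nm{g^t-g^{t-1}}^2\le2F/\theta$. By \eqref{eq:theta},
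\begin{equation}
S\le\frac{2s\sqrt{\beta_0}}{\theta}\sqrt{HF}\le\frac{\beta_0}{1-\theta}(H+F)\le\frac{\beta_0}{\tau}H+\frac{\sigma}{1-\theta}F. \label{eq:S}
\end{equation}

Next, shifting the indices of summation gives
\begin{align*}
H&=\textstyle-\sum_t\theta^{-t}\big(\tau h(v^t)+\ip{\frac{11}{12}\hat y^t-\frac56\theta\hat y^{t-1}-\frac1{12}\theta^2\hat y^{t-2}}{\A v^t}\big),\\
F&=\textstyle-\sum_t\theta^{-t}\big((1-\theta)f^*(g^t)-\ip{g^t}{\A(\hat x^t-\theta\hat x^{t-1})}\big),\\
S&=\textstyle\sum_t\theta^{-t}\big(\ip{\sum_{j=1}^3\theta^j\delta_jg^{t-j}}{\A v^t}+\ip{g^t}{\A(\delta_0v^t+\delta_{-1}v^{t-1})}\big).
\end{align*}
Substitute these into \eqref{eq:S}. The bilinear terms with $1\le t\le T$ cancel by the definition of Algorithm~\ref{alg:gen}, and those with $t>T$ vanish. What remains is
\[
\sum_t\theta^{-t}\big(\beta_0h(v^t)+\sigma f^*(g^t)\big)\le\frac{\beta_0\ip{g^0-y^0}{\A v^0}+\sigma\ip{g^0}{\A(x^0-v^0)}}{1-\theta}\le\frac{3\sigma s\Delta_0}{1-\theta},
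\]
where we used $\nm{x^0}^2+\nm{y^0}^2+\nm{v^0}^2+\nm{g^0}^2\le2\Delta_0$ from \eqref{eq:centered}. All terms on the left are nonnegative, and we keep only the one with $t=T$. Finally, \eqref{eq:centered} gives $f(\A x)\le\frac\kappa2\nm{x}^2\le\kappa h(x)$, and similarly $h^*(-\A^*y)\le\kappa f^*(y)$. Thus $\Delta(v^T,g^T)\le(1+\kappa)(h(v^T)+f^*(g^T))$, which completes the proof.
\end{proof}

\subsection{Application to LFP}

Let $A\in\R^{m\times n}$ be the payoff matrix of a zero-sum game. Let $h$ and $f^*$ be $\eta$ times the negative entropies on the two probability simplices, where $\eta>0$. Then $v$ and $g$ are the logit responses of the two players. As shown in~\cite[Section~4.1]{ZZ}, Algorithm~\ref{alg:ZZ} becomes the deterministic version of logistic fictitious play (LFP). The condition number in the $\ell_1$-norms on $\X$ and $\U^*$ is $\nm{A}_{1,\infty}^2/\eta^2$, where $\nm{A}_{1,\infty}:=\max_{j,i}|A_{ji}|$. Our two methods change only the weights that each player puts on the past responses of the opponent.

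\begin{corollary}
For this problem, Algorithm~\ref{alg:gen} has the linear rate $\big(1+7\eta/(\sqrt{48}\,\nm{A}_{1,\infty})\big)^{-1}$. If $A_{ji}=\Gamma\ip{b_j}{d_i}$ for some $\Gamma>0$ and vectors $b_j,d_i$ in a Euclidean unit ball, then Algorithm~\ref{alg:opt} satisfies \eqref{eq:upper} with $\kappa=\Gamma^2/\eta^2$.
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:general}. For the second, equip $\X$ with the Euclidean norm given by $\nm{x}_\varepsilon^2:=(1-\varepsilon)\nm{\sum_ix_id_i}_2^2+\varepsilon\nm{x}_2^2\le\nm{x}_1^2$. Then $h$ is $\eta$-strongly convex and $\nm{Ax}_\infty\le\Gamma\nm{x}_\varepsilon/\sqrt{1-\varepsilon}$. Apply Theorem~\ref{thm:upper}, and let $\varepsilon\to0$ as in Step~4 of its proof.
\end{proof}

The players need to know $\Gamma$ but not the factorization. If $A$ has rank one or is symmetric positive semidefinite, one can take $\Gamma=\nm{A}_{1,\infty}$.

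\appendix
\section{Proof of Theorem~\ref{thm:blackbox}}\label{app:blackbox}

Take the instance of Section~\ref{sec:instance} with the even $K\in\{k+2,k+3\}$, and denote its primal and dual spaces by $\Z_0$ and $\Z_1$. Translating it to $a$ as in \eqref{eq:translate} replaces $R$ by $R^a(z):=R(a+z)-R(a)-B(a,z)$. Let $\zeta_0,\ldots,\zeta_{K+1}$ be the basis of $\Z$ dual to the coordinates $z_0,\ldots,z_{K+1}$. By \eqref{eq:forms}, $B(\zeta_m,\zeta_{m'})=0$ unless $|m-m'|=1$. Moreover, $B(\zeta_m,\zeta_{m+1})$ equals $s$ for $m<K$ and $s/(1+r)$ for $m=K$. The matrix of $B$ on $\Z_0\times\Z_1$ is therefore square, triangular and nonsingular.

\emph{Embedding the instance.} We write $\xi\cdot\omega$ for the standard pairing on $\R^d$. Suppose that $\omega_0,\ldots,\omega_{K+1}\in\R^d$ are linearly independent and that
\begin{equation}
\omega_m\cdot\omega_{m'}=B(\zeta_m,\zeta_{m'})\qquad\mbox{for all even }m\mbox{ and odd }m'. \label{eq:omega}
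\end{equation}
Define the linear map $\Omega:\Z\to\R^d$ by $\Omega\zeta_m:=\omega_m$. Let $h(\Omega x):=R^a(x)$ for $x\in\Z_0$ and $f^*(\Omega y):=R^a(y)$ for $y\in\Z_1$, with the value $+\infty$ elsewhere. By \eqref{eq:omega}, the gap of this instance at $(\Omega x,\Omega y)$ equals the gap of the original instance at $a+x+y$.

By nonsingularity, $\R^d=\Omega\Z_0\oplus(\Omega\Z_1)^\perp$. Choose a Euclidean norm on $\R^d$ in which these two summands are orthogonal and $\Omega$ is an isometry on $\Z_0$. Then $h$ is $1$-strongly convex. By Lemma~\ref{lem:norm}, the dual norm of $\Omega y$ is at most $s\nm{y}$, so $f^*$ is $(1/\kappa)$-strongly convex. The condition number is thus at most $\kappa$.

Suppose that $i<K$ and $\xi\cdot\omega_m=0$ for all $m>i$. By Lemma~\ref{lem:chain}, the maximizer of $\xi\cdot\Omega z-R^a(z)$ lies in the span of $\zeta_0,\ldots,\zeta_i$. Hence the values and gradients of $f$ and $h^*$ at $\xi$ are determined by $\xi$ and $\omega_0,\ldots,\omega_i$.

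\emph{Choosing the embedding.} Let $\xi_0,\ldots,\xi_{k-1}$ be the query points, let $(\xi_k,\xi_{k+1})$ be the output, and let $\xi_i:=0$ for $i>k+1$. Once $\xi_i$ is known, we choose $\omega_i$ so that
\begin{enumerate}
\item[i)] its pairings with $\xi_0,\ldots,\xi_{i-1}$ and $\omega_0,\ldots,\omega_{i-2}$ vanish;
\item[ii)] for $i\ge1$, its pairing with $\omega_{i-1}$ has the value required by \eqref{eq:omega};
\item[iii)] it lies outside $\mathcal S_i:=\operatorname{span}\{\xi_0,\ldots,\xi_i,\omega_0,\ldots,\omega_{i-1}\}$.
\end{enumerate}
Since $\omega_{i-1}\notin\mathcal S_{i-1}$, a multiple of the component of $\omega_{i-1}$ in $\mathcal S_{i-1}^\perp$ satisfies i) and ii) and lies in $\mathcal S_i$. (For $i=0$ we start from the zero vector.) Adding a nonzero vector of $\mathcal S_i^\perp$ then gives iii), and such a vector exists because $\dim\mathcal S_i\le2k+6<d$. By i) and the previous paragraph, the query $\xi_i$ can now be answered consistently with all later choices. At the end, the vectors $\omega_m$ are linearly independent and satisfy \eqref{eq:omega}.

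\emph{Bounding the gap.} If the output has a finite gap, then it equals $(\Omega x,\Omega y)$ for some $x\in\Z_0$ and $y\in\Z_1$. By i) and \eqref{eq:omega}, the functional $\ell:=B(x+y,\cdot)$ vanishes on $\zeta_m$ for all $m\ge k+2$. Lemma~\ref{lem:chain} now gives, in the original instance,
\[
\Delta(a+x+y)\ge R^*(M(a+x+y))\ge\tfrac12r^{k+2}\Delta(a).
\]
This is the required bound. \qed

\end{document}
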